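# Optimal Nets in Smoothed Range Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phillips and Zheng defined $(\varepsilon,\tau)$-nets for smoothed range spaces and showed that they inherit the size bounds of binary range spaces. We determine their optimal size for smoothed halfspaces, up to constant factors, jointly in the dimension $d\ge4$, the width $w$ and the error $\varepsilon$. For Gaussian smoothing in the unit ball, $\tau=\varepsilon/2$ and a wide range of parameters, it is
$$\Theta\Big(\frac d\varepsilon\log\Big(1+\min\Big\{\frac1\varepsilon,\frac1{dw^2}\Big\}\Big)\Big).$$
We also give tight bounds for triangle and Epanechnikov smoothing. In each case a random sample is optimal. The main step is a tight bound for $\varepsilon$-nets of halfspaces with margin $\gamma$. In high dimensions this bound is $\Theta(\frac1{\gamma^2\varepsilon}\log\frac1\varepsilon)$, so the logarithm is needed even when the margin is a constant. The hard point sets come from point-line incidences over a class field tower. In contrast, Gaussian kernel density estimates have nets of size $O(1/\varepsilon)$ in every dimension.

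## 1 Introduction

This paper asks how many data points must be kept so that every heavy range has a witness, when the boundary of a range is blurred. Blurring models noise in the data or in the query, and it should make witnesses easier to find. We measure how much easier, with situations like these in mind.

- **(S1)** A large set of feature vectors is to be replaced by a small test set. Whenever a soft linear detector has average response at least $\varepsilon$ on the data, some test point should produce a noticeable response. How does the required size depend on the softness and on the dimension?
- **(S2)** We may inspect all of the data and spend unlimited time choosing the test set. Can we do better than a random sample?
- **(S3)** Wherever a Gaussian kernel density estimate is large, we want a retained point nearby. Must the number of retained points grow with the dimension?

Phillips and Zheng [PZ15] introduced smoothed range spaces and their $(\varepsilon,\tau)$-nets to study such questions. For $\varepsilon$-samples they showed that smoothing helps, and that careful selection beats random sampling. For nets they obtained the bound inherited from the binary case, which does not involve the amount of smoothing. This leaves open what smoothing and careful selection can achieve for nets.

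**Main contributions.** Write $L=\log(1/\varepsilon)$. The exact parameter ranges appear in the theorems.

- We show that $\varepsilon$-nets with margin $\gamma$ for halfspaces in the unit ball of $\mathbb R^d$ have optimal size
$$\Theta\Big(\frac d\varepsilon\log\Big(1+\min\Big\{\frac1\varepsilon,\frac L{d\gamma^2}\Big\}\Big)\Big)$$
(Theorem 11). In high dimensions this is a factor $\Theta(L)$ more than is needed when the net may use points outside the data [AHMW26].
- We deduce tight bounds for $(\varepsilon,\tau)$-nets and $(\varepsilon,\tau)$-hitting sets of smoothed halfspaces, for all three smoothing kernels used in [PZ15] (Theorems 12 and 13). In high dimensions the size is $\Theta(1/(w^2\varepsilon))$ for Gaussian smoothing and $\Theta(1/(w^2\varepsilon^2))$ for the other two.
- We show that Gaussian kernel range spaces have $(\varepsilon,\varepsilon/2)$-nets of the optimal size $O(1/\varepsilon)$, with no dependence on the dimension or the diameter (Theorem 14).

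The main difficulty is the lower bound. The known geometric examples that force a factor $L$ rely on finer and finer detail as $\varepsilon\to0$, and smoothing erases that detail. We use points and lines whose coordinates are algebraic integers of high degree. A nonzero algebraic integer cannot be small in all of its embeddings at once, so a point that misses a line misses it by a fixed margin.

## 2 Definitions and Background

Logarithms are natural. Unless stated otherwise, $P$ is a finite subset of the unit ball $\mathbb B^d$. We write $P[f]$ for the average of a function $f$ over $P$, and use the same notation for the fraction of $P$ that satisfies a condition. A halfspace is $h=\{p:s_h(p)\ge0\}$, where $s_h(p)=\langle u,p\rangle-t$ and $\|u\|=1$. A *random sample of size $n$* is a uniformly random $n$-element subset of $P$, or $P$ itself if $n\ge|P|$.

An *$\varepsilon$-net* is a set $Q\subset P$ meeting every range that contains at least $\varepsilon|P|$ points. Halfspaces have $\varepsilon$-nets of size $O(dL/\varepsilon)$ [HW87], and of size $O(1/\varepsilon)$ when $d\le3$ [MSW90]. The first bound is tight for $d=4$ [PT13] and for larger $d$ [KMP16]. For lines in the plane, Alon [Alo12] proved a superlinear lower bound. After several improvements (see [BS20]), Hoshen and Samotij [HS26] reached the optimal $\Omega(L/\varepsilon)$.

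We use one standard fact about relative approximations [LLS01, CM22]. For $\varepsilon\le1/2$, a random sample $Q$ of size $O(dL/\varepsilon)$ satisfies, with probability at least $0.9$,
$$P[s_h\ge0]\le1.25\,Q[s_h\ge0]+\varepsilon/4\quad\text{for all halfspaces }h.\tag{1}$$

### 2.1 Smoothed Halfspaces

These definitions are from [PZ15]. Let $k(z)$ be the Gaussian kernel $e^{-z^2}$, the triangle kernel $\max\{0,1-|z|\}$, or the Epanechnikov kernel $\max\{0,1-z^2\}$. Its *profile* is $\phi(z)=k(z)/2$ for $z\le0$, and $\phi(z)=1-k(z)/2$ for $z\ge0$. Smoothing $h$ with width $w$ gives
$$v_h(p)=\phi(s_h(p)/w),\qquad \mathrm{sde}_P(h)=P[v_h].$$

A set $Q\subset P$ is an *$(\varepsilon,\tau)$-net* if $\mathrm{sde}_P(h)\ge\varepsilon$ implies $v_h(q)\ge\tau$ for some $q\in Q$. It is an *$(\varepsilon,\tau)$-hitting set* if $\mathrm{sde}_P(h)\ge\varepsilon$ implies $\mathrm{sde}_Q(h)\ge\tau$. Every hitting set is a net. We therefore prove upper bounds for hitting sets and lower bounds for nets.

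The superlevel sets of $v_h$ are halfspaces. Integrating (1) over them gives $\mathrm{sde}_P\le1.25\,\mathrm{sde}_Q+\varepsilon/4$. Thus a sample satisfying (1) is an $(\varepsilon,\varepsilon/2)$-hitting set. Its size $O(dL/\varepsilon)$ matches the bound for nets in [PZ15].

### 2.2 Margins

A set $Q\subset P$ is an *$\varepsilon$-net with margin $\gamma$* if $P[s_h\ge0]\ge\varepsilon$ implies $s_h(q)>-\gamma$ for some $q\in Q$. Let $M(d,\gamma,\varepsilon)$ be the size of the smallest such net, maximized over finite $P\subset\mathbb B^d$. It is nondecreasing in $d$.

Generalization bounds for large-margin classifiers show that a random sample of size $O(L/(\gamma^2\varepsilon))$ is such a net. They are tight for random samples [GKL20, LS25], but this does not rule out a better choice of $Q$. Indeed, Alon, Hanneke, Moran and Waknine [AHMW26] showed that if $Q$ may contain arbitrary points of the ambient Hilbert space, the optimal size is $\Theta(1/(\gamma^2\varepsilon))$, with no logarithm.

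The examples of [PT13, KMP16] have margins that tend to zero with $\varepsilon$. For point-line incidence on integer grids this loss is unavoidable. Göös, Harms, Richter and Sofronova [GHRS26] proved that it has no constant-cost randomized protocol, and hence no embedding with constant margin.

## 3 New Definitions

### 3.1 Capacity

For $\sigma>0$ put
$$\mathsf{Cap}(\sigma)=d\log\Big(1+\frac1{d\sigma^2}\Big).$$
This is twice the Shannon capacity of $d$ uses of a Gaussian channel with total power $1$ and noise variance $\sigma^2$. It will replace the factor $dL$ in the binary bound. We have
$$\log(1+\sigma^{-2})\le\mathsf{Cap}(\sigma)\le\sigma^{-2},\qquad\mathsf{Cap}(\sigma/2)\le4\,\mathsf{Cap}(\sigma).$$

### 3.2 Hard Instances with a Gap

Let $(X,\mathcal R)$ be a finite range space and let $0<g\le1$. A *$(d,g)$-realization* assigns vectors $\mathbf a_x,\mathbf b_R\in\mathbb B^{d-1}$ and numbers $a_x,b_R\in[-1,1]$ to the elements and ranges so that
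$$F(x,R)=\langle\mathbf a_x,\mathbf b_R\rangle+a_x+b_R\quad\text{is}\quad\begin{cases}\le0&\text{if }x\in R,\\ \ge g&\text{if }x\notin R.\end{cases}$$
We call $g$ the *gap*. Different elements may receive the same data.

The range space is *$(\varepsilon,G)$-hard* if every $Q\subset X$ with $|Q|\le G/\varepsilon$ is disjoint from some range of size at least $\varepsilon|X|$. A *$(d,g,\varepsilon,G)$-instance* is an $(\varepsilon,G)$-hard range space with a $(d,g)$-realization. It remains an instance if we increase $d$ or decrease $g$.

## 4 Linking Gaps, Margins and $(\varepsilon,\tau)$-Nets

Two short lemmas reduce our lower bounds for halfspaces to the construction of instances.

**Lemma 1.** *If a $(d,3\gamma,\varepsilon,G)$-instance exists, then $M(d,\gamma,\varepsilon)>G/\varepsilon$.*

*Proof.* Map $x$ to $p_x=(\mathbf a_x,a_x)/2$, which has norm at most $1/\sqrt2$. For each range $R$ there is a halfspace $h$ with
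$$s_h(p_x)=-\frac{F(x,R)}{2\|(\mathbf b_R,1)\|}.$$
This is nonnegative on $R$, and at most $-3\gamma/(2\sqrt2)<-1.05\gamma$ off $R$. Enlarge each halfspace by $\gamma/100$, and move the points by at most $\gamma/100$ to make them distinct. An $\varepsilon$-net with margin $\gamma$ must now meet every range of size at least $\varepsilon|X|$. ∎

**Lemma 2.** *Let $Q$ be an $(\varepsilon,\tau)$-net for smoothed halfspaces of width $w$, where $0<\tau<1$.*

*(a) For Gaussian smoothing, $Q$ is a $2\varepsilon$-net with margin $w\sqrt{\log(1/\tau)}$.*

*(b) For triangle or Epanechnikov smoothing, $Q$ is a $(2\varepsilon/y)$-net with margin $yw$, for every $y\in(0,1]$.*

*Proof.* (a) If $P[s_h\ge0]\ge2\varepsilon$, then $\mathrm{sde}_P(h)\ge\varepsilon$. So some $q\in Q$ has $v_h(q)\ge\tau$, which forces $s_h(q)>-w\sqrt{\log(1/\tau)}$.

(b) Both profiles satisfy $\phi(-1)=0$ and $\phi(-1+y)\ge y/2$. Suppose $P[s_h\ge0]\ge2\varepsilon/y$, and define $h'$ by $s_{h'}=s_h+(y-1)w$. Then $\mathrm{sde}_P(h')\ge\varepsilon$. So some $q\in Q$ has $s_{h'}(q)>-w$, that is, $s_h(q)>-yw$. ∎

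## 5 Hard Instances from Number Fields

### 5.1 Random Ground Sets

We first show that if ranges overlap little, then a random ground set is hard. Applied to a planar grid, this gives a multiset version of the theorem of [HS26], and we claim no novelty for that consequence. We need a criterion that applies to the particular configurations below, so we prove one directly. The union bound over small subsamples is the one familiar from sample compression.

**Lemma 3.** *For every $B\ge1$ there are $\delta>0$ and $n_0$ with the following property. Let $(X,\mathcal R)$ have a $(d,g)$-realization, let $\mu$ be the uniform measure on $X$, and suppose $0<\alpha\le\mu(R)\le1/2$ for all $R\in\mathcal R$. Suppose $n\ge n_0$ and, for independent uniform $R,R'\in\mathcal R$,*
$$\mathbb E\Big[\frac{\mu(R\cap R')}{\mu(R)\mu(R')}\,e^{4n\mu(R\cap R')}\Big]\le B.\tag{2}$$
*Then there is a $(d,\,g,\,\alpha/4,\,\delta\alpha n/4)$-instance.*

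*Proof.* For a probability distribution $\pi$ on $\mathcal R$, put $f_\pi=\sum_R\pi(R)\mathbf 1_R/\mu(R)$. Then $\int f_\pi\,d\mu=1$. Let $B'=32B^2$. Call $S\subset X$ *avoidable* if some $\pi$ supported on ranges disjoint from $S$ has $\int f_\pi^2\,d\mu\le B'$. For each avoidable $S$ fix such a distribution $\pi_S$. Every subset of an avoidable set is avoidable.

Draw $p_1,\dots,p_n$ independently from $\mu$, and write $S_I=\{p_i:i\in I\}$ for $I\subset[n]$.

*The whole sample is avoidable with constant probability.* Let $W_R=(1-\mu(R))^{-n}$ if the sample misses $R$, and $W_R=0$ otherwise. Then $\mathbb EW_R=1$, and
$$\mathbb E[W_RW_{R'}]=\Big(1+\frac{\mu(R\cap R')-\mu(R)\mu(R')}{(1-\mu(R))(1-\mu(R'))}\Big)^n\le e^{4n\mu(R\cap R')}.$$
Put $f=|\mathcal R|^{-1}\sum_RW_R\mathbf 1_R/\mu(R)$ and $Z=\int f\,d\mu$. Then $\mathbb EZ=1$, and (2) gives $\mathbb EZ^2\le\mathbb E\int f^2d\mu\le B$.

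The Paley–Zygmund inequality gives $\Pr[Z\ge1/2]\ge1/(4B)$. Markov's inequality gives $\Pr[\int f^2d\mu>8B^2]\le1/(8B)$. So with probability at least $1/(8B)$, the function $f/Z$ shows that $S_{[n]}$ is avoidable.

*Every small avoidable subsample misses a heavy range.* Fix $I$ with $|I|\le n/2$. Condition on $(p_i)_{i\in I}$, and suppose $S_I$ is avoidable. The variables $\xi_j=f_{\pi_{S_I}}(p_j)$ for $j\notin I$ are then independent and nonnegative. They have mean $1$ and second moment at most $B'$. From $e^{-x}\le1-x+x^2/2$ we get $\mathbb Ee^{-\xi_j/(2B')}\le e^{-3/(8B')}$. Hence
$$\Pr\Big[\sum_{j\notin I}\xi_j\le n/4\Big]\le e^{n/(8B')}e^{-3n/(16B')}=e^{-n/(16B')}.$$

Choose $\delta\le1/2$ with $\delta\log(e/\delta)\le1/(32B')$. There are at most $e^{n/(32B')}$ sets $I$ of size at most $\delta n$. Choose $n_0$ with $e^{-n_0/(32B')}<1/(8B)$. Then there is an outcome in which every such $I$ has $S_I$ avoidable and $\sum_{j\notin I}\xi_j>n/4$. In this outcome
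$$\sum_R\pi_{S_I}(R)\,\frac{|\{j:p_j\in R\}|}{\mu(R)}>\frac n4.$$
So some range misses $S_I$ and contains $p_j$ for at least $\alpha n/4$ indices $j$. The required instance has ground set $[n]$, ranges $\{j:p_j\in R\}$, and the inherited realization. ∎

Our point-line configurations will be far from regular, because of boundary effects in high dimension. The next lemma handles this by passing to an almost regular part, in the spirit of Erdős and Simonovits [ES70].

**Lemma 4.** *Let $Y$ exceed a large absolute constant, and let $(X,\mathcal R)$ have a $(d,g)$-realization. Suppose that:*

- *two distinct ranges share at most one element;*
- *$|X|,|\mathcal R|\le Y^{3.01}$, and there are at least $Y^{3.99}$ incidences;*
- *every element and every range takes part in at most $Y^{1.01}$ incidences.*

*Then there is a $(d,g,\varepsilon_0,\Omega(\log Y))$-instance with $\varepsilon_0\ge Y^{-4}$.*

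*Proof.* Choose nonempty $X'\subset X$ and $\mathcal R'\subset\mathcal R$ to maximize $I/(|X'||\mathcal R'|)^{0.55}$, where $I$ is the number of incidences between them. The maximum is at least $Y^{3.99-0.55\cdot6.02}=Y^{0.679}$. Put $k=I/|\mathcal R'|$ and $\Delta=I/|X'|$. Then $k\Delta\ge Y^{1.358}$ and $k,\Delta\le Y^{1.01}$. Therefore $k,\Delta\ge Y^{1/3}$.

At most $|X'|/16$ elements have degree above $16\Delta$. By maximality they carry at most $16^{-0.55}I\le I/4$ incidences. The same holds for the ranges of size above $16k$. Delete both. Then delete the ranges left with fewer than $k/4$ elements, which loses at most $I/4$ more incidences.

At least $I/4$ incidences remain, between $N$ elements and $J$ ranges, say. Since $N\le I/\Delta$ and $J\ge I/(64k)$,
$$N/J\le64k/\Delta.$$
Some element lies in at least $\Delta/4$ ranges, and these ranges are otherwise disjoint. So $N\ge(\Delta/4)(k/4-1)\ge k\Delta/32$.

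We apply Lemma 3 to what remains, with $\alpha=k/(4N)$ and $n=\lfloor N\log Y/(192k)\rfloor$. For large $Y$ we have $n_0\le n\le N$ and $\mu(R)\le512/\Delta\le1/2$. The pairs $R\ne R'$ contribute to (2) at most
$$e^4\frac N{J^2}\sum_x\Big(\sum_{R\ni x}\frac1{|R|}\Big)^2\le e^4\Big(\frac NJ\cdot\frac{64\Delta}k\Big)^2\le e^42^{24}.$$
The pairs $R=R'$ contribute at most
$$\frac{4N}{Jk}\,e^{64nk/N}\le\frac{256\,Y^{1/3}}\Delta\le256.$$
So (2) holds with an absolute constant $B$. Finally, $\alpha n=\Omega(\log Y)$ and $\alpha/4\ge Y^{-4}$. ∎

### 5.2 Points and Lines over a Class Field Tower

We use the following consequence of the Golod–Shafarevich theorem [GS64, Roq67].

> There is an absolute constant $C_0$ such that, for every power of two $D$, some totally real number field of degree $D$ has discriminant at most $C_0^D$.

To obtain these fields, take a real quadratic field with an infinite 2-class field tower. Its finite extensions inside the tower are totally real and have the same root discriminant. The Galois groups are 2-groups, so every 2-power degree occurs.

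Our configuration is the grid of Elekes [Ele02] over such a field. Point-line configurations over number fields also appear in [Cur23, Poh26]. Here the degree grows, and the embeddings of the field act as an error-correcting code that respects multiplication. This follows Lenstra's number field codes [Len86] and Rubinstein's use of algebraic geometry codes to create a constant gap [Rub18].

**Lemma 5.** *Let $D$ be a power of two and let $H$ exceed a large absolute constant. There is a $(4D+1,\ H^{-6}/16,\ \varepsilon_0,\ \Omega(D\log H))$-instance with $\varepsilon_0\ge H^{-4D}$.*

The gap here does not depend on $D$.

*Proof.* Take a field of degree $D$ as above, with ring of integers $\mathcal O$. Write $z_1,\dots,z_D$ for the real embeddings of $z$. A nonzero $z\in\mathcal O$ has $|z_1\cdots z_D|\ge1$. By the inequality of arithmetic and geometric means,
$$\frac1D\sum_jz_j^2\ge1.\tag{3}$$

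For $T\ge1$ let $\mathcal O(T)=\{z\in\mathcal O:\max_j|z_j|\le T\}$. We claim
$$(T/\sqrt{C_0})^D\le|\mathcal O(T)|\le(3T)^D.\tag{4}$$
By (3), the open unit cubes centered at the embedded points are disjoint, which gives the upper bound. The embedded lattice has covolume at most $C_0^{D/2}$. So some translate of $[0,T]^D$ contains at least $(T/\sqrt{C_0})^D$ lattice points. Subtracting one of them from all of them gives the lower bound.

Let $X=\mathcal O(H)\times\mathcal O(2H^2)$. For each $(u,v)\in\mathcal O(H)\times\mathcal O(H^2)$ take the range
$$\{(x,y)\in X:\ y=ux+v\}.$$
Each range has exactly $|\mathcal O(H)|$ elements, and each element lies in at most $|\mathcal O(H)|$ ranges. Two ranges share at most one element.

Put $Y=H^D$. By (4), up to factors $C^{\pm D}$ with $C$ absolute, $|\mathcal O(H)|$ equals $Y$, both $|X|$ and $|\mathcal R|$ equal $Y^3$, and the number of incidences equals $Y^4$. For large $H$ we have $C^D\le Y^{0.01}$. So the counting hypotheses of Lemma 4 hold.

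For the realization, set
$$F=\frac1{16H^6D}\sum_{j=1}^D(y_j-u_jx_j-v_j)^2.$$
This is zero on incidences, and by (3) it is at least $H^{-6}/16$ otherwise. In each embedding,
$$(y-ux-v)^2=\big\langle(x^2,\,xy,\,x,\,y),\ (u^2,\,-2u,\,2uv,\,-2v)\big\rangle+y^2+v^2.$$
Every coordinate of these two vectors is at most $2H^3$ in absolute value. Concatenating over the embeddings and dividing by $4H^3\sqrt D$ gives vectors in $\mathbb B^{4D}$. The remaining terms $\sum_jy_j^2/(16H^6D)$ and $\sum_jv_j^2/(16H^6D)$ lie in $[0,1]$. Thus $F$ is a $(4D+1,H^{-6}/16)$-realization, and Lemma 4 applies. ∎

### 5.3 Four Dimensions

Lemma 5 needs dimension at least five. In dimension four we use dyadic rectangles, following Pach and Tardos [PT13], and keep track of the gap.

**Lemma 6.** *For every large integer $k$ there is a $(4,\ 100^{-k}/8,\ 2^{-k-2},\ \Omega(k))$-instance.*

*Proof.* The elements are the pairs $(x,y)$ of binary strings of total length $k$. There are $N=(k+1)2^k$ of them. The *level* of $(x,y)$ is the length $i$ of $x$. For each $u,v\in\{0,1\}^k$, take the range of all $(x,y)$ such that $x$ is a prefix of $u$ and $y$ is a prefix of $v$. It has one element on each level, so its measure is $2^{-k}$.

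The levels on which two ranges agree form an interval. Two random ranges agree on both levels $i$ and $i+j-1$ with probability $2^{-(k+j-1)}$. With $n=\lfloor N/8\rfloor$, the left side of (2) is therefore at most
$$\frac{4^k}N\sum_{j\ge1}je^{j/2}(k+1)2^{-(k+j-1)}=2\sum_{j\ge1}j\Big(\frac{\sqrt e}2\Big)^j=O(1).$$

For a string $x$ let $\bar x=\sum_jx_j10^{-j}\in[0,1/9]$. If $x$ has length $i$, then $10^i|\bar u-\bar x|$ is at most $1/9$ when $x$ is a prefix of $u$, and at least $8/9$ otherwise. Put $W=100^i+100^{k-i}$ and
$$F=\frac{100^i(\bar u-\bar x)^2+100^{k-i}(\bar v-\bar y)^2-1/2}W.$$
This is negative on incidences and at least $100^{-k}/8$ otherwise. With $\theta=100^i/W$, it equals
$$\Big\langle\tfrac12\big(\theta,\ \theta\bar x,\ (1-\theta)\bar y\big),\ 2\big(\bar u^2-\bar v^2,\ -2\bar u,\ -2\bar v\big)\Big\rangle+\Big(\theta\bar x^2+(1-\theta)\bar y^2-\frac1{2W}\Big)+\bar v^2.$$
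Both vectors lie in $\mathbb B^3$ and both scalars lie in $[-1,1]$. Now apply Lemma 3. ∎

**Corollary 7.** *There is an absolute constant $A$ such that, for every integer $m\ge4$ and real $z\ge A$, there is an $(m,e^{-z},\varepsilon_0,\Omega(mz))$-instance with $\varepsilon_0\ge e^{-mz}$.*

*Proof.* For $m=4$ use Lemma 6 with $k=\lfloor z/5\rfloor$. For $m\ge5$ use Lemma 5 with $H=e^{z/7}$ and the largest power of two $D$ such that $4D+1\le m$. This $D$ is at least $m/8$. ∎

### 5.4 Copying an Instance

We need one operation that lowers $\varepsilon_0$ to a prescribed value and another that makes use of spare dimensions. The second is a quantitative form of the product idea in [KMP16].

**Lemma 8.** *Suppose an $(m,g,\varepsilon_0,G)$-instance exists.*

*(a) For every $0<\varepsilon\le\varepsilon_0$ there is an $(m,\ \varepsilon^{2/(m-1)}g/400,\ \varepsilon,\ G/2)$-instance.*

*(b) For every integer $r\ge1$ there is an $(rm+1,\ g/(4\sqrt r),\ \varepsilon_0/2,\ rG/4)$-instance.*

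*Proof.* (a) Take $T=\lfloor\varepsilon_0/\varepsilon\rfloor$ disjoint copies of the range space. A set of size at most $G/(2\varepsilon)\le TG/\varepsilon_0$ has at most $G/\varepsilon_0$ elements in some copy. It therefore misses a range of measure at least $\varepsilon_0/T\ge\varepsilon$.

Let $\rho=\varepsilon^{1/(m-1)}$ and $\kappa=\rho/10$. By volume, a maximal $\rho$-separated subset of $\mathbb B^{m-1}$ has at least $1/\varepsilon\ge T$ points. Choose $T$ of them, $z_1,\dots,z_T$. To an element $x$ of copy $j$ and a range $R$ of copy $i$ assign
$$\mathbf a'=\tfrac12(z_j+\kappa\mathbf a_x),\qquad a'=\tfrac14\big(\tfrac12\|z_j\|^2+\kappa\langle z_j,\mathbf a_x\rangle+\kappa^2a_x\big),$$
$$\mathbf b'=\tfrac12(-z_i+\kappa\mathbf b_R),\qquad b'=\tfrac14\big(\tfrac12\|z_i\|^2-\kappa\langle z_i,\mathbf b_R\rangle+\kappa^2b_R\big).$$
These obey the required norm bounds, and
$$4F'=\tfrac12\|z_j-z_i\|^2+\kappa\langle z_j-z_i,\ \mathbf a_x+\mathbf b_R\rangle+\kappa^2F(x,R).$$
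For $i=j$ this is $\kappa^2F(x,R)$. For $i\ne j$ it is at least $(50-20-3)\kappa^2$. So the gap is at least $\kappa^2g/4$.

(b) Take $r$ disjoint copies of the ground set. A range is a union $R_1\cup\dots\cup R_r$, where $R_j$ is empty or is a range of copy $j$. A set of size at most $rG/(2\varepsilon_0)$ has at most $G/\varepsilon_0$ elements in at least half of the copies. It therefore misses a range of measure at least $\varepsilon_0/2$.

Set $\mathbf b_\emptyset=0$ and $b_\emptyset=2$, so that $F(x,\emptyset)\ge1\ge g$. Split $\mathbb R^{rm}$ into $r$ blocks. An element $x$ of copy $j$ gets the vector with $(\mathbf a_x,1)/\sqrt2$ in block $j$ and zeros elsewhere, and the scalar $a_x/(4\sqrt r)$. A range gets the vector with blocks $(\mathbf b_{R_j},b_{R_j})/\sqrt{8r}$, and the scalar $0$. Then $F'=F(x,R_j)/(4\sqrt r)$. ∎

## 6 Optimal Nets for Smoothed Range Spaces

We now prove upper bounds and match them with the instances above. Fix any $\beta\in(0,1/2)$, for example $\beta=1/3$. In Theorems 11–13, $c>0$ is a sufficiently small constant, which may differ between theorems. Both $c$ and the constants in $\Theta(\cdot)$ depend only on $\beta$.

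### 6.1 Random Sampling at Capacity

The next lemma is the PAC-Bayesian argument with Gaussian posteriors [LST02, McA03, Cat07], with the variance of the prior adapted to the dimension. Let $Z$ be a standard normal variable.

**Lemma 9.** *Let $\psi:\mathbb R\to[0,1]$ be measurable, let $\sigma>0$, and put $\psi_\sigma(s)=\mathbb E\psi(s+\sigma Z)$. With probability at least $1-\delta$, a random sample $Q$ of size $n$ satisfies*
$$P[\psi_\sigma(s_h)]\le1.3\,Q[\psi_\sigma(s_h)]+O\Big(\frac{\mathsf{Cap}(\sigma)+\log(1/\delta)}n\Big)$$
*for all halfspaces $h$ with offset $|t|\le3$.*

*Proof.* Assume $n<|P|$, since otherwise $Q=P$. Lift $p$ to the unit vector $\hat p=(p,\sqrt{1-\|p\|^2},1)/\sqrt2\in\mathbb R^{d+2}$. Then $s_h(p)=\langle\theta_h,\hat p\rangle$ for $\theta_h=\sqrt2(u,0,-t)$, and $\|\theta_h\|^2\le20$.

For $\theta\in\mathbb R^{d+2}$ let $f_\theta(p)=\psi(\langle\theta,\hat p\rangle)$ and
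$$U(\theta)=n\big((1-e^{-1/2})P[f_\theta]-\tfrac12Q[f_\theta]\big).$$
Since $e^{-x/2}\le1-(1-e^{-1/2})x$ on $[0,1]$, we have $\mathbb Ee^{U(\theta)}\le1$ for independent draws. By [Hoe63, Theorem 4], the same holds without replacement.

Let $\pi=\mathcal N\big(0,(\sigma^2+\frac{20}{d+2})I\big)$. By Markov's inequality, $\int e^Ud\pi\le1/\delta$ with probability at least $1-\delta$. On this event the Donsker–Varadhan inequality gives
$$\int U\,d\nu\le\mathrm{KL}(\nu\|\pi)+\log(1/\delta)$$
for every distribution $\nu$. Take $\nu=\mathcal N(\theta_h,\sigma^2I)$. Then $\int f_\theta(p)\,d\nu=\psi_\sigma(s_h(p))$, and
$$\mathrm{KL}(\nu\|\pi)\le\frac{d+2}2\log\Big(1+\frac{20}{(d+2)\sigma^2}\Big)\le30\,\mathsf{Cap}(\sigma).$$
The lemma follows because $\frac{1}{2(1-e^{-1/2})}<1.3$. ∎

Define the *error of $Q$ at margin $\gamma$* as
$$\eta(\gamma)=\sup_h\big(P[s_h\ge0]-1.3\,Q[s_h>-\gamma]\big)\in[0,1].$$

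**Lemma 10.** *With probability at least $0.9$, a random sample of size $n$ satisfies*
$$\eta(\gamma)\le3e^{-\gamma^2/(8\sigma^2)}+O(\mathsf{Cap}(\sigma)/n)\quad\text{for all }\gamma,\sigma\in(0,1].$$

*Proof.* For each $j\ge0$ apply Lemma 9 with $\psi=\mathbf 1_{[0,\infty)}$, $\sigma=2^{-j}$ and $\delta=2^{-j}/20$. Here $\log(1/\delta)=O(\mathsf{Cap}(\sigma))$.

Halfspaces with $|t|>1$ contribute nothing positive to $\eta$. For any other $h$, use the halfspace with signed distance $s_h+\gamma/2$. With $b=e^{-\gamma^2/(8\sigma^2)}$, the Gaussian tail bound gives
$$\mathbf 1[s_h\ge0]-b\le\psi_\sigma(s_h+\gamma/2)\le\mathbf 1[s_h>-\gamma]+b.$$
This proves the claim when $\sigma$ is a power of two. For other $\sigma$, round down to a power of two. ∎

### 6.2 Nets with a Margin

**Theorem 11.** *Let $d\ge4$, $0<\gamma\le c$ and $\gamma^{\beta(d-1)}\le\varepsilon\le c$. Then*
$$M(d,\gamma,\varepsilon)=\Theta\Big(\frac d\varepsilon\log\Big(1+\min\Big\{\frac1\varepsilon,\ \frac{\log(1/\varepsilon)}{d\gamma^2}\Big\}\Big)\Big).$$
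*The upper bound holds for all $d\ge1$, $\gamma\le1$ and $\varepsilon\le1/8$, and a random sample attains it with probability at least $0.9$.*

*Proof.* Put $S=L/(d\gamma^2)$.

*Upper bound.* If $S\ge1/\varepsilon$, use (1). Otherwise take $\sigma=\gamma/(4\sqrt L)$ in Lemma 10, which gives
$$\eta(\gamma)\le3\varepsilon^2+O\Big(\frac dn\log\Big(1+\frac L{d\gamma^2}\Big)\Big).\tag{5}$$
For $n$ of the stated order this is less than $\varepsilon$, so $Q$ is an $\varepsilon$-net with margin $\gamma$.

*Lower bound.* Suppose first that $S\ge S_0$, where $S_0$ is a large constant. Set
$$\ell=\log\min\{1/\varepsilon,S\},\qquad z=\frac{(1-2\beta)\ell}{20},\qquad m=\Big\lfloor\frac{10L}\ell\Big\rfloor.$$
By the choice of $S_0$ and $c$, we may assume that $\ell$ exceeds any fixed constant. In particular $z\ge A$. Since $\ell\le L$, we have $m\ge10$ and $m-1\ge8L/\ell$. Also $mz\le L/2$. So in every dimension from $4$ to $m$, Corollary 7 gives an instance with $\varepsilon_0\ge\sqrt\varepsilon\ge2\varepsilon$. By Lemma 1, it suffices to build a $(d,3\gamma,\varepsilon,\Omega(d\ell))$-instance.

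Suppose $d>m$. Start from Corollary 7 in dimension $m$. Apply Lemma 8(a) with target $2\varepsilon$, and then Lemma 8(b) with $r=\lfloor(d-1)/m\rfloor$. The result has dimension at most $d$. It is $(\varepsilon,\Omega(d\ell))$-hard because $rm\ge d/2$. Moreover
$$\varepsilon^{2/(m-1)}\ge e^{-\ell/4},\qquad r\le\frac{d\ell}L=\frac\ell{S\gamma^2}\le\frac{\ell e^{-\ell}}{\gamma^2}.$$
So its gap is at least
$$\frac{e^{-\ell/20}e^{-\ell/4}}{1600\sqrt r}\ge\frac{e^{\ell/5}}{1600\sqrt\ell}\,\gamma\ge3\gamma.$$

Suppose $d\le m$. Start from Corollary 7 in dimension $d$, and apply Lemma 8(a) with target $\varepsilon$. The result is $(\varepsilon,\Omega(d\ell))$-hard. The hypothesis on $\varepsilon$ gives $\varepsilon^{2/(d-1)}\ge\gamma^{2\beta}$ and $\ell\le10L/d\le5\log(1/\gamma)$. So the gap is at least $\gamma^{2\beta+(1-2\beta)/4}/400$. The exponent is less than $1$, so this is at least $3\gamma$ when $c$ is small.

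Finally suppose $S<S_0$. Put $d'=\lfloor L/(S_0\gamma^2)\rfloor\le d$. For small $c$ we have $d'\ge4$ and $\beta(d'-1)\ge L$, so the case already proved applies in dimension $d'$. It gives the lower bound $\Omega(d'/\varepsilon)=\Omega(dS/\varepsilon)$, which suffices because $S\ge\log(1+S)$. ∎

When $d\ge L/\gamma^2$, the condition $\gamma^{\beta(d-1)}\le\varepsilon$ holds automatically. The theorem then reads
$$M(d,\gamma,\varepsilon)=\Theta\Big(\frac1{\gamma^2\varepsilon}\log\frac1\varepsilon\Big)\qquad\text{for all }\gamma,\varepsilon\le c.$$
Compared with [AHMW26], requiring the net to consist of data points costs exactly a factor $\Theta(\log(1/\varepsilon))$. At the other extreme, letting $\gamma\to0$ recovers the binary bound $\Theta(dL/\varepsilon)$.

The hypotheses are close to necessary. For $d\le3$ there are nets of size $O(1/\varepsilon)$. For fixed $d$, a subset of size $O(\gamma^{-(d-1)/2})$ approximates the convex hull of $P$ to within $\gamma/2$ [AHV05]. Such a subset is a net with margin $\gamma$ for every $\varepsilon$, so $\beta$ cannot exceed $1/2$.

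### 6.3 Gaussian Smoothed Halfspaces

**Theorem 12.** *Put $\gamma=w\sqrt{\log(1/\varepsilon)}$. Let $d\ge4$, $0<\gamma\le c$, $\gamma^{\beta(d-1)}\le\varepsilon\le c$ and $\varepsilon^2\le\tau\le\varepsilon/2$. For Gaussian smoothed halfspaces of width $w$ on $\mathbb B^d$, the smallest $(\varepsilon,\tau)$-net and the smallest $(\varepsilon,\tau)$-hitting set both have worst-case size*
$$\Theta\Big(\frac d\varepsilon\log\Big(1+\min\Big\{\frac1\varepsilon,\ \frac1{dw^2}\Big\}\Big)\Big).$$
*A random sample attains this with probability at least $0.9$.*

*Proof.* By Lemma 2(a), the worst-case size is at least $M(d,2\gamma,2\varepsilon)$. Apply Theorem 11 with an exponent $\beta'\in(\beta,1/2)$. Its hypothesis holds because $(2\gamma)^{\beta'}\le\gamma^\beta$ for small $\gamma$. This gives the lower bound.

For the upper bound, (1) gives $O(dL/\varepsilon)$, so it remains to prove $O(\mathsf{Cap}(w)/\varepsilon)$. We first approximate the profile by a Gaussian convolution. For small $a>0$ let $\kappa=\sqrt{1-2a^2}$ and
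$$\tilde\phi(z)=\mathbb E\,\phi\big((z+aZ)/\kappa\big).$$
We claim that $0.9\phi\le\tilde\phi\le1.1\phi$ for a small enough absolute constant $a$.

For all $x$ we have $0\le\phi(x)-\frac12e^{-x^2}\le x_+^2$, where $x_+=\max\{x,0\}$. A Gaussian integral gives $\mathbb Ee^{-(z+aZ)^2/\kappa^2}=\kappa e^{-z^2}$. For $z\le0$, comparing the densities of $z+aZ$ and $aZ$ on $[0,\infty)$ gives
$$\mathbb E(z+aZ)_+^2\le a^2e^{-z^2/(2a^2)}\le a^2e^{-z^2}.$$
Hence $\kappa\le\tilde\phi(z)/\phi(z)\le\kappa+2a^2/\kappa^2$ for $z\le0$. For $z\ge0$ we have $\phi\ge1/2$. Also $\tilde\phi\to\phi$ uniformly as $a\to0$, because $\phi'(z)$ and $z\phi'(z)$ are bounded. This proves the claim.

Apply Lemma 9 with $\psi(s)=\phi(s/(\kappa w))$, $\sigma=aw$ and $\delta=0.1$. Then $\psi_\sigma(s)=\tilde\phi(s/w)$. With $n=O(\mathsf{Cap}(w)/\varepsilon)$ we obtain
$$0.9\,\mathrm{sde}_P(h)\le1.43\,\mathrm{sde}_Q(h)+0.1\varepsilon\qquad\text{whenever }|t|\le3.$$
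For these $h$, $\mathrm{sde}_P(h)\ge\varepsilon$ implies $\mathrm{sde}_Q(h)\ge\varepsilon/2$. If $t<-3$, then $v_h\ge1/2$ on $\mathbb B^d$. If $t>3$, then $v_h\le e^{-4/w^2}<\varepsilon$ on $\mathbb B^d$. So $Q$ is an $(\varepsilon,\varepsilon/2)$-hitting set. ∎

### 6.4 Triangle and Epanechnikov Smoothed Halfspaces

With a kernel of bounded support, a range can be heavy because many points lie just inside its support. Several margins then matter at once, and the answer has three regimes.

**Theorem 13.** *Let $d\ge4$, $0<w\le c$, $w^{\beta(d-1)}\le\varepsilon\le c$ and $0<\tau\le\varepsilon/2$. For triangle or Epanechnikov smoothed halfspaces of width $w$ on $\mathbb B^d$, the smallest $(\varepsilon,\tau)$-net and the smallest $(\varepsilon,\tau)$-hitting set both have worst-case size of order*
$$\begin{cases}\dfrac d\varepsilon\log\Big(1+\min\Big\{\dfrac1\varepsilon,\dfrac L{dw^2}\Big\}\Big)&\text{if }dw^2\le L,\\[3mm] \dfrac1{w\varepsilon}\sqrt{d\log\dfrac2{dw^2\varepsilon^2}}&\text{if }L\le dw^2\le\varepsilon^{-2},\\[3mm] \dfrac1{w^2\varepsilon^2}&\text{if }dw^2\ge\varepsilon^{-2}.\end{cases}$$
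*A random sample attains this with probability at least $0.9$.*

*Proof.* Put $V=1/(dw^2\varepsilon^2)$. The middle expression equals $d\sqrt{V\log(2V)}$.

*Lower bound.* In the first regime, use Lemma 2(b) with $y=1$ and Theorem 11.

Next suppose $dw^2\ge L$ and $V\ge V_0$, where $V_0$ is a large constant. Take $y=\sqrt{(\log V)/(2dw^2)}$. This is at most $1$ because $\log V\le2L$. Lemma 2(b) gives the lower bound $M(d,yw,\varepsilon')$, where
$$\varepsilon'=\frac{2\varepsilon}y=\sqrt{\frac8{V\log V}}.$$
Theorem 11 applies, since $\varepsilon'$ is small and $(yw)^{\beta(d-1)}\le\varepsilon\le\varepsilon'$. Also $\log(1/\varepsilon')\ge\frac12\log V=d(yw)^2$. So the bound is $\Omega(d/\varepsilon')=\Omega(d\sqrt{V\log V})$.

Finally suppose $dw^2\ge L$ and $V<V_0$. The claimed size is then $\Theta(1/(w\varepsilon)^2)$. Restrict to dimension $d'=\lfloor1/(V_0w^2\varepsilon^2)\rfloor\le d$. For small $c$ we have $d'w^2\ge L$ and $\beta(d'-1)\ge L$. The previous case applies in dimension $d'$ and gives $\Omega(d')$, as required.

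*Upper bound.* Both profiles are 1-Lipschitz. So every point within distance $yw/10$ of the halfspace $\{v_h\ge y\}$ has $v_h\ge0.9y$. Integrating over $y\in(0,1)$ gives
$$\mathrm{sde}_P(h)\le\frac{1.3}{0.9}\,\mathrm{sde}_Q(h)+E,\qquad\text{where}\quad E=\int_0^1\eta(yw/10)\,dy\le\frac{10}w\int_0^1\eta(\gamma)\,d\gamma.$$
It suffices to make $E\le\varepsilon/4$.

In the first regime put $S=L/(dw^2)\ge1$. If $S\ge1/\varepsilon$, use (1) instead. Otherwise use (5) together with $\int_0^1\log(1+S/y^2)\,dy\le\log(1+S)+2$. This gives $E\le3\varepsilon^2+O(d\log(1+S)/n)$, which is enough.

For the other regimes, take $\sigma=\gamma/\sqrt{8\log(2+n\gamma^2)}$ in Lemma 10. Since $\mathsf{Cap}(\sigma)\le\sigma^{-2}$, we get $\eta(\gamma)=O\big(\log(2+n\gamma^2)/(n\gamma^2)\big)$. Hence for every $\gamma_0>0$,
$$\int_{\gamma_0\le\gamma\le1}\eta(\gamma)\,d\gamma=O\Big(\frac{\log(2+n\gamma_0^2)}{n\gamma_0}\Big).\tag{6}$$
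Taking $\gamma_0=n^{-1/2}$ and using $\eta\le1$ below $\gamma_0$ gives $E=O(1/(w\sqrt n))$. This settles the third regime.

In the second regime let $n\ge d$, $\lambda=\log(2+n/d)$ and $\gamma_0=\sqrt{\lambda/d}$. For $\gamma\le\min\{\gamma_0,1\}$, Lemma 10 with $\sigma=\gamma/\sqrt{8\lambda}$ gives
$$\eta(\gamma)=O\Big(\frac dn\log\Big(1+\frac{\gamma_0^2}{\gamma^2}\Big)\Big).$$
The integral over these $\gamma$ is $O(d\gamma_0/n)=O(\sqrt{d\lambda}/n)$, and (6) gives the same bound for the rest. Thus $E=O(\varepsilon d\sqrt{V\lambda}/n)$. This is at most $\varepsilon/4$ when $n$ is a large enough constant times $d\sqrt{V\log(2V)}$. ∎

Theorems 12 and 13 answer scenario (S1). They also answer (S2): in these parameter ranges, no method of selection improves the worst-case size by more than a constant factor over random sampling. This differs from the case of $\varepsilon$-samples studied in [PZ15].

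### 6.5 Gaussian Kernel Density Estimates

Now let $P$ be any finite subset of $\mathbb R^d$. Put $K(x,p)=e^{-\|x-p\|^2}$ and $\mathrm{kde}_P(x)=P[K(x,\cdot)]$. Other bandwidths follow by scaling. Linking to balls gives nets of size $O(dL/\varepsilon)$ in general, and $O(1/\varepsilon)$ in the plane [PZ15]. The planar bound in fact holds in every dimension.

**Theorem 14.** *For $0<\varepsilon\le1/2$ there is a set $Q\subset P$ of size $O(1/\varepsilon)$ such that $\mathrm{kde}_P(x)\ge\varepsilon$ implies $K(x,q)\ge\varepsilon/2$ for some $q\in Q$. The implied constant is absolute.*

*Proof.* Let $r_0^2=L/9$, $r_1^2=\log(4/(3\varepsilon))$ and $r_2^2=\log(2/\varepsilon)$. Write $B(x,r)$ for a closed ball. Then
$$\mathrm{kde}_P(x)\le P[B(x,r_0)]+\varepsilon^{1/9}P[B(x,r_1)]+3\varepsilon/4.$$
So if $\mathrm{kde}_P(x)\ge\varepsilon$, then $P[B(x,r_0)]\ge\varepsilon/8$ or $P[B(x,r_1)]\ge\varepsilon^{8/9}/8$.

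For the first case, take a maximal family of disjoint balls of radius $r_0$ and mass at least $\varepsilon/8$. Keep one point of $P$ from each, at most $8/\varepsilon$ points in all. The ball $B(x,r_0)$ meets a ball of the family. So some kept point $q$ is within $3r_0$ of $x$, and $K(x,q)\ge\varepsilon$.

For the second case, use that the Gaussian kernel is positive definite. There are unit vectors $\Phi(x)$ in a Hilbert space with
$$\langle\Phi(x),\Phi(p)\rangle=e^{-\|x-p\|^2/r_2^2}.$$
The ball $B(x,r_1)$ becomes the halfspace $\langle\Phi(x),\cdot\rangle\ge e^{-r_1^2/r_2^2}$. Put $\gamma=e^{-r_1^2/r_2^2}-e^{-1}=\Omega(1/L)$.

In the span of $\Phi(P)$, take an $(\varepsilon^{8/9}/8)$-net with margin $\gamma$. By the upper bound in Theorem 11, its size is $O(\varepsilon^{-8/9}L^3)=O(1/\varepsilon)$. The projection of $\Phi(x)$ onto this span is nonzero and has norm at most $1$. So the net contains some $\Phi(q)$ with $\langle\Phi(x),\Phi(q)\rangle>e^{-1}$. This means $\|x-q\|<r_2$, and hence $K(x,q)>\varepsilon/2$. ∎

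A set of $\lfloor1/\varepsilon\rfloor$ widely separated points shows that this size is optimal. So in scenario (S3), the number of retained points need not grow with the dimension.
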